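# A Short Proof of Higher Order Strong Duality for Convex Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the higher order Mond-Weir type strong duality theorem of Chen, Li and Teo for Henig minimal solutions. The theorem concerns cone-convex maps and feasible, nonascending directions. It assumes a Slater point in the domain of the objective, a pseudo-Lipschitzian constraint, and weak domination for the tangent sets of each map. The proof uses one separation, applied to the two epigraphs with independent arguments, and needs no calculus of epiderivatives. The original hypothesis on the joint tangent set of the two maps is dropped. Wolfe type strong duality at the optimal value zero and Kuhn-Tucker type necessary conditions follow from the same argument.

**Keywords:** Higher order weak adjacent epiderivative; Strong duality; Henig efficiency; Separation theorem; Set-valued optimization.

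## 1 Introduction

Optimality conditions for set-valued problems are often expressed through tangent sets to graphs or epigraphs (see [1, 2]). Li, Teo and Yang used the higher order tangent sets of [1] to obtain optimality conditions [3] and Mond-Weir type duality [4]. Li and Chen [5] treated Henig efficient solutions by means of higher order generalized epiderivatives. Chen, Li and Teo [6] then introduced higher order weak epiderivatives. Their central result is a strong duality theorem [6, Theorem 4.2], whose proof also supplies their Wolfe type strong duality theorem and their Kuhn-Tucker type necessary conditions. Later work has varied the derivative or the dual problem. Wang and Li [7] used weakly generalized adjacent epiderivatives, Anh [8] used radial epiderivatives, and Tang and Yu [9] used separate radial derivatives of the objective and the constraint. We know of no published simplification of the proof in [6] itself.

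That proof first differentiates the pair $(F,G)$ formed by the objective and the constraint, and then separates. It must therefore show that the range of the joint epiderivative, enlarged by the ordering cones, is convex and misses a certain open cone. Both facts are obtained by adapting proofs from [5]. It also uses results on tangent sets from [3] and on dilating cones from [10]. Finally, it needs a product rule [6, Proposition 4.1] to return from the joint epiderivative to the separate epiderivatives in the dual problem.

Here we separate first, and we let $F$ and $G$ have independent arguments. The result is one linear inequality on $\operatorname{epi}F\times\operatorname{epi}G$, and dual feasibility follows by substituting the curves that define the tangent sets. The joint epiderivative, the two facts about its range and the product rule all disappear. The only theorem quoted is the separation theorem for convex sets.

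The separation device is classical. It underlies the Moreau-Rockafellar sum rule and the sandwich theorem. Borwein [11] gave multiplier and sandwich theorems for convex relations, and Mordukhovich, Nam, Rector and Tran [12] developed the related geometric calculus. The passage from weak duality to maximality is the one used in [6]. Our contribution is to show that the classical device gives the higher order theorem directly.

Section 2 fixes the notation, and Section 3 recalls the higher order weak epiderivatives. Section 4 proves the strong duality theorem and compares its hypotheses with those of [6]. In particular, the Slater point must lie in the domain of $F$. This is implicit in [6], and an example shows that it cannot be omitted. Section 5 derives the Wolfe type and Kuhn-Tucker type consequences.

## 2 Preliminaries

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be nontrivial pointed closed convex cones with nonempty interiors, and denote their dual cones by $C^*$ and $D^*$. We assume that $C$ has a base $B$, that is, $B$ is convex, $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B=\{tb\mid t\ge0,\ b\in B\}$. With $U$ the closed unit ball of $Y$, put

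$$\delta=\inf_{b\in B}\|b\|,\qquad C_\varepsilon(B)=\operatorname{cone}(B+\varepsilon U),\qquad C^{\triangle}(B)=\{\lambda\in C^*\mid \inf_{b\in B}\lambda(b)>0\}.$$

Every $\lambda\in C^\triangle(B)$ is positive on $C\setminus\{0\}$.

For $F:X\to2^Y$, write $\operatorname{dom}F=\{x\mid F(x)\ne\emptyset\}$ and $\operatorname{epi}F=\{(x,y)\mid y\in F(x)+C\}$. The map $F$ is *$C$-convex* if

$$tF(x)+(1-t)F(x')\subset F(tx+(1-t)x')+C\qquad\text{for all }x,x'\in X,\ t\in[0,1].$$

In that case $\operatorname{epi}F$ is convex. The same notions apply to $G:X\to2^Z$, with $D$ in place of $C$.

**Definition 2.1** A map $H:X\to2^Z$ is *pseudo-Lipschitzian* at $(x_0,z_0)$, where $z_0\in H(x_0)$, if for some $M>0$ and some neighborhoods $V$ of $x_0$ and $W$ of $z_0$,

$$H(x)\cap W\subset H(x')+M\|x-x'\|B_Z\qquad\text{for all }x,x'\in V.$$

Here $B_Z$ is the closed unit ball of $Z$.

We use the separation theorem in the following form.

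**Lemma 2.1** ([13, Chapter 3]) *Let $\Omega$ be a convex subset of a real normed space with $\operatorname{int}\Omega\neq\emptyset$ and $0\notin\Omega$. Then some continuous linear functional is nonnegative on $\Omega$ and positive on $\operatorname{int}\Omega$.*

## 3 Higher Order Adjacent Sets and Weak Epiderivatives

Fix an integer $m\ge1$. Sums over $i$ run from $1$ to $m-1$ and are empty when $m=1$.

**Definition 3.1** ([1]) Let $E$ be a subset of a normed space and let $p\in E$. The *$m$th-order adjacent set* $T_E^{\flat(m)}(p,d_1,\dots,d_{m-1})$ consists of the vectors $q$ for which there are $q_h\to q$, as $h\to0^+$, such that

$$p+\sum_i h^id_i+h^mq_h\in E\qquad\text{for all small }h>0.\tag{1}$$

This is equivalent to the usual requirement that the distance from $q$ to $h^{-m}(E-p-\sum_ih^id_i)$ tend to zero.

For $H\subset Y$, let $\operatorname{WMin}_CH=\{y\in H\mid H\cap(y-\operatorname{int}C)=\emptyset\}$. The set $H$ has the *weak domination property* if $H\subset\operatorname{WMin}_CH+(\operatorname{int}C\cup\{0\})$.

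For the rest of the paper, fix maps $F:X\to2^Y$ and $G:X\to2^Z$, and points

$$(u_i,v_i)\in\operatorname{epi}F,\qquad(u_i,w_i)\in\operatorname{epi}G,\qquad i=1,\dots,m-1.$$

These points determine the directions, which we suppress from the notation.

**Definition 3.2** ([6]) For $\hat y\in F(\hat x)$ and $x\in X$, let

$$P_F(\hat x,\hat y)(x)=\{y\mid (x,y)\in T^{\flat(m)}_{\operatorname{epi}F}(\hat x,\hat y,u_1-\hat x,v_1-\hat y,\dots,u_{m-1}-\hat x,v_{m-1}-\hat y)\}.$$

The *$m$th-order weak adjacent epiderivative* of $F$ is

$$D_w^{\flat(m)}F(\hat x,\hat y)(x)=\operatorname{WMin}_C P_F(\hat x,\hat y)(x).$$

For $\hat z\in G(\hat x)$, the sets $P_G(\hat x,\hat z)(x)$ and $D_w^{\flat(m)}G(\hat x,\hat z)(x)$ are defined in the same way, using $w_i$ and $D$.

The next fact is [6, Proposition 3.1]. We give a direct proof.

**Proposition 3.1** *Let $F$ be $C$-convex, $\hat y\in F(\hat x)$ and $y\in F(x)$. If $P_F(\hat x,\hat y)(x-\hat x)$ has the weak domination property, then*

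$$y-\hat y\in D_w^{\flat(m)}F(\hat x,\hat y)(x-\hat x)+C.$$

*The same holds for $G$ and $D$.*

**Proof.** For $0<h\le\frac12$ we have $h+\dots+h^m<1$. Hence

$$(\hat x,\hat y)+\sum_ih^i(u_i-\hat x,v_i-\hat y)+h^m(x-\hat x,y-\hat y)$$

is a convex combination of points of $\operatorname{epi}F$. By (1), $y-\hat y\in P_F(\hat x,\hat y)(x-\hat x)$, and weak domination gives the claim. □

## 4 Higher Order Mond-Weir Type Duality

The primal problem is

$$\text{(SOP)}\qquad\min F(x)\quad\text{s.t.}\quad x\in A:=\{x\in X\mid G(x)\cap(-D)\ne\emptyset\}.$$

A pair $(x_0,y_0)$ is *feasible* if $x_0\in A$ and $y_0\in F(x_0)$. A feasible pair is a *Henig minimal solution* if, for some $\varepsilon\in(0,\delta)$,

$$(F(A)-y_0)\cap(-\operatorname{int}C_\varepsilon(B))=\emptyset.$$

The dual problem (DSOP) of [6] maximizes $\hat y$ over the tuples $(\hat x,\hat y,\hat z,\lambda,\mu)$ with $\hat y\in F(\hat x)$ and $\hat z\in G(\hat x)$ that satisfy

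$$\lambda(y)+\mu(z)\ge0\quad\text{for all }x\in X,\ y\in D_w^{\flat(m)}F(\hat x,\hat y)(x),\ z\in D_w^{\flat(m)}G(\hat x,\hat z)(x),\tag{2}$$

$$\mu(\hat z)\ge0,\tag{3}$$

$$\lambda\in C^\triangle(B),\qquad\mu\in D^*.\tag{4}$$

A feasible tuple with objective value $y_0$ is a *maximal solution* if no feasible tuple has $\hat y-y_0\in C\setminus\{0\}$.

**Theorem 4.1** (Weak duality) *Let $F$ be $C$-convex and $G$ be $D$-convex. Let $(x_0,y_0)$ be feasible for (SOP), and let $(\hat x,\hat y,\hat z,\lambda,\mu)$, with $\hat y\in F(\hat x)$ and $\hat z\in G(\hat x)$, satisfy (2) and (4). If $P_F(\hat x,\hat y)(x_0-\hat x)$ and $P_G(\hat x,\hat z)(x_0-\hat x)$ have the weak domination property, then*

$$\lambda(y_0)\ge\lambda(\hat y)+\mu(\hat z).$$

**Proof.** Choose $z_0\in G(x_0)\cap(-D)$. Proposition 3.1, (2) and (4) give $\lambda(y_0-\hat y)+\mu(z_0-\hat z)\ge0$. Since $\mu(z_0)\le0$, the claim follows. □

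The following lemma produces the multipliers. It involves neither derivatives nor the order $m$.

**Lemma 4.1** *Let $F$ be $C$-convex and $G$ be $D$-convex. Let $(x_0,y_0)$ be a Henig minimal solution of (SOP), and let $z_0\in G(x_0)\cap(-D)$. Suppose that $G(\bar x)\cap(-\operatorname{int}D)\ne\emptyset$ for some $\bar x\in\operatorname{dom}F$, and that $G+D$ is pseudo-Lipschitzian at $(x_0,z_0)$. Then there are $\xi\in X^*$, $\lambda\in C^\triangle(B)$ and $\mu\in D^*$ such that $\mu(z_0)=0$ and*

$$\xi(x-x')+\lambda(y-y_0)+\mu(z)\ge0\qquad\text{for all }(x,y)\in\operatorname{epi}F,\ (x',z)\in\operatorname{epi}G.\tag{5}$$

**Proof.** Take $\varepsilon$ from the definition of Henig minimality, and put $K=\operatorname{int}C_\varepsilon(B)$. Since $C_\varepsilon(B)$ is a convex cone containing $C$ and $B+\varepsilon U$, the set $K$ is convex, is invariant under positive scaling, and satisfies $K+C\subset K$ and $B+\varepsilon\operatorname{int}U\subset K$. Consider the convex set

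$$\Omega=\{(x-x',\ y-y_0+k,\ z)\mid(x,y)\in\operatorname{epi}F,\ (x',z)\in\operatorname{epi}G,\ k\in K\}.$$

If $0\in\Omega$, then some $x$ satisfies $0\in G(x)+D$ and $y_0\in F(x)+C+K\subset F(x)+K$. This contradicts Henig minimality, so $0\notin\Omega$.

*Step 1: $\Omega$ has an interior point of the form $(0,\tilde y,0)$.* Choose $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-\operatorname{int}D)$. For $x$ near $x_0$, the pseudo-Lipschitz property gives a point of $G(x)+D$ within $M\|x-x_0\|$ of $z_0$. Since $-\bar z-z_0\in\operatorname{int}D$, it follows that $z\in G(x)+D$ for all $(x,z)$ near $(x_0,-\bar z)$. Thus $(x_0,-\bar z)\in\operatorname{int}\operatorname{epi}G$.

Put $a=\frac12(x_0+\bar x)$. Taking midpoints with $(\bar x,\bar z)\in\operatorname{epi}G$ and $(\bar x,\bar y)\in\operatorname{epi}F$, we obtain

$$(a,0)\in\operatorname{int}\operatorname{epi}G,\qquad\big(a,\tfrac12(y_0+\bar y)\big)\in\operatorname{epi}F.$$

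In the definition of $\Omega$, fix $(x,y)$ to be the latter point. Let $(x',z)$ range over a neighborhood of $(a,0)$, and let $k$ range over the open set $K$. This gives an open subset of $\Omega$ that meets $\{0\}\times Y\times\{0\}$.

*Step 2: separation.* By Lemma 2.1, some $(\xi,\lambda,\mu)\in X^*\times Y^*\times Z^*$ is nonnegative on $\Omega$ and positive at $(0,\tilde y,0)$. In particular, $\lambda\ne0$. Replacing $k$ by $tk$ and letting $t\to0^+$ gives (5).

Next take $x=x'=x_0$, $y=y_0$ and $z=z_0+d$. Then

$$\lambda(k)+\mu(d)+\mu(z_0)\ge0\qquad\text{for all }k\in K,\ d\in D.$$

Scaling $k$ and $d$ shows that $\lambda\ge0$ on $K$, $\mu\in D^*$ and $\mu(z_0)\ge0$. Since $z_0\in-D$, we get $\mu(z_0)=0$. Finally, $B+\varepsilon\operatorname{int}U\subset K$ gives $\lambda(b)\ge\varepsilon\|\lambda\|>0$ for all $b\in B$, so $\lambda\in C^\triangle(B)$. □

**Theorem 4.2** (Strong duality) *Let $(x_0,y_0)$ be a Henig minimal solution of (SOP), and let $z_0\in G(x_0)\cap(-D)$. Assume that:*

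**(a)** *$F$ is $C$-convex and $G$ is $D$-convex;*

**(b)** *$v_i-y_0\in-C$ and $w_i\in-D$ for $i=1,\dots,m-1$;*

**(c)** *$G(\bar x)\cap(-\operatorname{int}D)\neq\emptyset$ for some $\bar x\in\operatorname{dom}F$;*

**(d)** *$G+D$ is pseudo-Lipschitzian at $(x_0,z_0)$;*

**(e)** *$P_F(\hat x,\hat y)(x_0-\hat x)$ and $P_G(\hat x,\hat z)(x_0-\hat x)$ have the weak domination property whenever $\hat y\in F(\hat x)$ and $\hat z\in G(\hat x)$.*

*Then there are $\lambda\in C^\triangle(B)$ and $\mu\in D^*$ such that $\mu(z_0)=0$ and $(x_0,y_0,z_0,\lambda,\mu)$ is a maximal solution of (DSOP).*

**Proof.** Take $\xi,\lambda,\mu$ from Lemma 4.1, so that (3) and (4) hold. Since the epiderivatives are subsets of $P_F$ and $P_G$, condition (2) will follow from

$$\lambda(y)+\mu(z)\ge0\qquad\text{for all }x\in X,\ y\in P_F(x_0,y_0)(x),\ z\in P_G(x_0,z_0)(x).\tag{6}$$

Given such $x,y,z$, Definition 3.1 provides $(x_h,y_h)\to(x,y)$ and $(x_h',z_h)\to(x,z)$ with

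$$(x_0,y_0)+\sum_ih^i(u_i-x_0,v_i-y_0)+h^m(x_h,y_h)\in\operatorname{epi}F,$$

$$(x_0,z_0)+\sum_ih^i(u_i-x_0,w_i-z_0)+h^m(x'_h,z_h)\in\operatorname{epi}G.$$

Substitute these two points into (5). The terms in $u_i$ cancel and $\mu(z_0)=0$, so

$$h^m\big[\xi(x_h-x_h')+\lambda(y_h)+\mu(z_h)\big]\ \ge\ -\sum_ih^i\big[\lambda(v_i-y_0)+\mu(w_i)\big]\ \ge\ 0,$$

where the last inequality comes from (b). Dividing by $h^m$ and letting $h\to0^+$ proves (6). Hence $(x_0,y_0,z_0,\lambda,\mu)$ is feasible.

Now let $(\hat x,\hat y,\hat z,\lambda',\mu')$ be any feasible tuple. By (e), Theorem 4.1 and (3), we have $\lambda'(\hat y-y_0)\le0$. Since $\lambda'$ is positive on $C\setminus\{0\}$, it follows that $\hat y-y_0\notin C\setminus\{0\}$. □

**Remark 4.1** Conditions (a)–(e), together with the standing choice of $(u_i,v_i,w_i)$, are the conditions labelled (i), (ii), (iii), (vi) and (iv) in [6, Theorem 4.2]. Condition (v) there asks that the sections of the adjacent set of $\operatorname{epi}(F,G)$ have the weak domination property, and that this adjacent set contain the origin. We have not used it.

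**Remark 4.2** The requirement $\bar x\in\operatorname{dom}F$ in (c) is automatic when $F$ has nonempty values. It is not written out in [6], but the proof there uses it when it passes from an inequality on $(F,G)(A)$ to one on $G(A)$. If empty values are allowed, the theorem is false without it, as the following example shows.

**Example 4.1** Let $m=1$, $X=\mathbb R^2$, $Y=Z=\mathbb R$, $C=D=\mathbb R_+$ and $B=\{1\}$. Put $G(s,t)=\{t\}$. Put $F(s,t)=\{s\}$ if $t\ge s^2$, and $F(s,t)=\emptyset$ otherwise. The only feasible pair is $x_0=(0,0)$, $y_0=0$, so it is Henig minimal, and $z_0=0$.

Conditions (a), (b) and (d) hold. The sets in (e) are closed half-lines bounded below, so (e) holds. The sections in condition (v) of [6] are empty or translates of $\mathbb R^2_+$, and that condition holds too. Moreover, $G(0,-1)\subset-\operatorname{int}D$, but $F(0,-1)=\emptyset$.

At the argument $(s,0)$, the epiderivatives of $F$ and $G$ are $\{s\}$ and $\{0\}$. Thus (2) requires $\lambda s\ge0$ for every real $s$, which is impossible for $\lambda\in C^\triangle(B)=(0,\infty)$.

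## 5 Wolfe Type Duality and Kuhn-Tucker Type Conditions

The Wolfe type dual problem (WDSOP) maximizes $\lambda(\hat y)+\mu(\hat z)$ over the tuples with $\hat y\in F(\hat x)$ and $\hat z\in G(\hat x)$ that satisfy (2) and (4). The next result recovers [6, Theorem 5.2], which also assumes $y_0=0$.

**Theorem 5.1** (Strong duality) *Under the assumptions of Theorem 4.2, suppose that $y_0=0$. Then the tuple $(x_0,y_0,z_0,\lambda,\mu)$ obtained there is an optimal solution of (WDSOP).*

**Proof.** The tuple is feasible and has value $0$. By Theorem 4.1, every feasible tuple has value at most $0$. □

For the last result, let $(F,G)(x)=F(x)\times G(x)$. Define its epigraph and epiderivative as before, using the cone $C\times D$ and the points $(u_i,v_i,w_i)$.

**Theorem 5.2** (Necessary condition) *Let $(x_0,y_0)$ be a Henig minimal solution of (SOP), let $z_0\in G(x_0)\cap(-D)$, and assume (a)–(c). Then there are $\lambda\in C^\triangle(B)$ and $\mu\in D^*$ such that $\mu(z_0)=0$ and*

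$$\lambda(y)+\mu(z)\ge0\qquad\text{for all }x\in X,\ (y,z)\in D_w^{\flat(m)}(F,G)(x_0,y_0,z_0)(x).\tag{7}$$

*If (d) also holds, then $\lambda$ and $\mu$ can be chosen so that, in addition, (2) holds at $(x_0,y_0,z_0)$.*

**Proof.** Suppose first that (d) holds. The proof of (6) did not use (e), and (6) implies (2). It also implies (7), because the adjacent set of $\operatorname{epi}(F,G)$ projects into the adjacent sets of $\operatorname{epi}F$ and $\operatorname{epi}G$.

Without (d), use the notation of Lemma 4.1 and replace $\Omega$ by its section $\{(y,z)\mid(0,y,z)\in\Omega\}$. This set is convex and omits the origin. It contains the open set $(\bar y-y_0+K)\times(\bar z+\operatorname{int}D)$, which meets $Y\times\{0\}$. Step 2 therefore gives $\lambda\in C^\triangle(B)$ and $\mu\in D^*$ such that $\mu(z_0)=0$ and (5) holds for $x=x'$. For a point of the adjacent set of $\operatorname{epi}(F,G)$ we can take $x_h=x_h'$, so the computation that proved (6) now gives (7). □

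**Remark 5.1** Theorem 5.2 recovers [6, Theorem 6.1] without condition (v) of [6]. In its last assertion, the two epiderivatives are evaluated at a common argument $x$, as in [6, Example 6.1].
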